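# Optimal Tests of the Utility of a Context Variable in Online Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm should collect a costly or sensitive variable only if the variable improves its decisions. We determine, up to logarithmic factors, the cost of testing this when neither the reward nor the policy is modeled. Suppose there are $N$ arms, the freely available context takes $S$ values, and the candidate variable takes $L$ values. Deciding whether the variable raises the optimal expected reward by $0$ or by at least $\varepsilon$ takes $S(L+N\sqrt L)/\varepsilon^2$ rounds. Estimating the gain, or testing it with uniformly randomized arms, takes $SLN/\varepsilon^2$ rounds. We find the whole trade-off between rounds and queries of the variable, also for null hypotheses that tolerate a small gain. The lower bounds hold for all adaptive experiments once $\varepsilon$ is below an inverse polylogarithmic threshold. As a consequence, an algorithm with minimax regret must read a useless variable in a fraction $S^{-1}(N^{-1}+L^{-1/2})$ of the rounds, and this fraction suffices.

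## 1 Introduction

In a contextual bandit problem, an agent repeatedly observes a context, pulls an arm and receives a reward. The context is usually treated as given. In mobile health (mHealth), the designer has to choose it (Tewari and Murphy, 2017). Each reading of a sensor uses device resources and may reveal private information, so the designer needs to know which variables are worth reading.

Kim, Yang and Kim (2022) approached this question through the actor-critic algorithm of Lei, Tewari and Murphy (2017). They proposed an asymptotic test of the coefficients of a softmax actor that allows the critic to be misspecified. They also suggested that uniform exploration may be a poor choice when there are many arms. Their hypothesis still depends on the actor model, and a nonzero coefficient does not imply that the variable improves any decision (Section 2.3).

We study the underlying question without either model. The *utility* of a variable is the increase in optimal expected reward obtained by observing it. We ask how long an experiment must run, and how often it must query the variable, to tell whether the utility is zero. Our contributions are the following.

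- We give a test that needs about $S(L+N\sqrt L)/\varepsilon^2$ rounds and $(L+N\sqrt L)/\varepsilon^2$ queries, for any distribution of contexts and bounded rewards. It is faster than estimating the utility by a factor $\min(N,\sqrt L)$. Uniform randomization loses this factor.
- We characterize all achievable pairs of rounds and queries, up to logarithms. The lower bound rests on a moment-matching inequality for adaptively collected data.
- We determine how often a bandit algorithm with a given worst-case regret must query a useless variable.

### 1.1 Related Works on Testing the Utility of Variables

A variable has positive utility when it interacts qualitatively with the treatment. Gail and Simon (1985) tested for such interactions, and Gunter, Zhu and Murphy (2011) used them to select variables. The closest hypothesis to ours is that of Shi, Song and Lu (2019), who gave an asymptotic test of the incremental value of new variables for two treatments. Li and Brunskill (2026) proposed a test for the benefit of personalization. For linear rewards, Kong, Valiant and Brunskill (2020) and Lee et al. (2023) showed that the optimal value can sometimes be estimated before a good policy can be learned. Zolghadr et al. (2013) studied online learning with costly features. To our knowledge, the minimax cost of the model-free problem, and in particular the term $N\sqrt L$, was not known.

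Several of our tools are classical. We use incomplete blocks (Yates, 1936), intersection-union testing (Berger, 1982), successive elimination (Even-Dar, Mannor and Mansour, 2006) and multilevel Monte Carlo (Giles, 2008). From property testing we take Levin's allocation of effort over scales (see Goldreich, 2017) and the idea of examining only a few sampled subpopulations (Balcan et al., 2012).

Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999), and Lemma 4 is a variant of the duality argument of Wu and Yang (2019). The term $L/\varepsilon^2$ is an analogue of the positivity-testing bound of Juditsky and Nemirovski (2002). Canonne et al. (2022) studied the price of tolerance in distribution testing. Our lower bound adds Lemma 5, which handles adaptive sampling, and a prior that uses moment matching twice, in opposite directions.

## 2 Preliminaries

### 2.1 Problem Formulation

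The triples $(X_t,Z_t,r_t)\in[S]\times[L]\times[0,1]^N$ are i.i.d. with an arbitrary unknown law, where $S\ge1$ and $L,N\ge2$. At time $t$ the agent sees $X_t$ and decides whether to *query* $Z_t$. It then pulls an arm $a_t$ and observes $r_{t,a_t}$. The reward is observed whether or not a query was made.

Let $\mu_i(x,z)=\mathbb E[r_{t,i}\mid X_t=x,Z_t=z]$, and define the gaps
$$g_i(x,z)=\max_{i'}\mu_{i'}(x,z)-\mu_i(x,z),\qquad G_i(x)=\mathbb E[g_i(x,Z)\mid X=x].$$
Put $U(x)=\min_iG_i(x)$. The utility of $Z$ is
$$U=\mathbb E\,U(X)=\mathbb E\max_i\mu_i(X,Z)-\mathbb E\max_i\mathbb E[\mu_i(X,Z)\mid X].$$
Thus $U=0$ exactly when some optimal policy ignores $Z$. The rewards may still depend on $Z$.

For $0<\varepsilon\le1$ and $0\le\eta\le\varepsilon/2$, we test
$$H_0:U\le\eta\qquad\text{against}\qquad H_1:U\ge\varepsilon .$$
A *$(T,Q)$-test* is a possibly adaptive and randomized procedure that uses at most $T$ rounds and $Q$ queries. It must err with probability at most $\delta\le1/10$ under every law in $H_0\cup H_1$.

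### 2.2 Notations

Throughout, $\ell$ is any integer with $\ell\ge C_0\log(SLN/(\varepsilon\delta))$, where $C_0$ is a sufficiently large absolute constant. In particular, $\ell$ exceeds every numerical constant with which it is compared. We write $A\lesssim B$ if $A\le\ell^cB$ for an absolute constant $c$. The notation $O(\cdot)$ hides absolute constants only. The set of powers of two in $(v/4,1/2]$ is $\mathcal D(v)$.

For a binomial variable $W$ we use the Chernoff bounds
$$\mathbb P(W\ge w)\le2^{-w}\ \text{ if }w\ge6\,\mathbb EW,\qquad \mathbb P(W<w)\le e^{-w/4}\ \text{ if }\mathbb EW\ge2w.\tag{1}$$

### 2.3 Actor Parameters and Utility

Take two arms, no $X$, and a uniform sign $Z$, with $\mu_1=(2+Z)/4$ and $\mu_2=0$. Arm 1 is always best, so $U=0$. A softmax actor pulls arm 1 with probability $\sigma(\theta_1+\theta_2Z)$, where $\sigma$ is the logistic function. Its target parameter maximizes
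$$\mathbb E[\mu_1\,\sigma(\theta_1+\theta_2Z)]-\lambda\|\theta\|_2^2 .$$
At $\theta_2=0$, the derivative in $\theta_2$ is $\sigma'(\theta_1)/4>0$. The target coefficient of $Z$ is therefore nonzero for every $\lambda>0$. For this reason we test $U$ directly.

### 2.4 Sampling over Scales

**Lemma 1.** If $Y\in[0,1]$ and $\mathbb EY\ge v\ge\varepsilon/4$, then $\mathbb P(Y>u)\ge v/(u\ell)$ for some $u\in\mathcal D(v)$.

*Proof.* The smallest element of $\mathcal D(v)$ is at most $v/2$. Hence $\mathbb EY\le v/2+\sum_{u\in\mathcal D(v)}u\,\mathbb P(Y>u)$. The sum has at most $\ell/2$ terms. ∎

The agent cannot choose its contexts, so it has to wait for them. Consider a stream of i.i.d. labels with $M$ possible values. For integers $J\le J'$ and $h$, the procedure $\mathrm{Schedule}(J,J',h)$ works as follows.

1. The first $J$ labels become the *anchors* of $J$ tasks.
2. Each of the next $12\ell J'h$ arrivals goes to the first unfinished task anchored at its label, if there is one.
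3. A task is finished when it has received $h$ arrivals.

Call a label *rare* if its probability is below $1/J'$. The rare labels have total probability at most $M/J'$.

**Lemma 2.** With probability at least $1-2Me^{-\ell}$, every task whose anchor is not rare is finished.

*Proof.* Fix a label of probability $p\ge1/J'$ and let $w=6\ell J'p$. By (1), with probability at least $1-2e^{-\ell}$, it anchors fewer than $w$ tasks and then arrives at least $wh$ times. ∎

The assignment depends only on the labels. Given the anchors, the tasks therefore receive independent samples from the corresponding conditional laws. In the analysis we may complete unfinished tasks with fictitious samples.

## 3 Proposed Algorithm

### 3.1 Refuting Arms with Incomplete Blocks

To see the idea, ignore $X$ and let $Z$ be uniform. To reject $U=0$, it suffices to find, for each arm, one value of $Z$ at which another arm beats it.

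Suppose that at each value of $Z$ we compare only a random block of about $k$ arms. A given arm meets the locally best arm with probability about $(k/N)^2$. There are $L$ opportunities, so $k\approx1+N/\sqrt L$ should suffice. Each arm in a block needs about $\varepsilon^{-2}$ pulls, for a total of $(L+N\sqrt L)/\varepsilon^2$. The algorithm below also handles unknown probabilities, unequal gaps and the variable $X$.

### 3.2 Computation

The algorithm takes a block size $k\in[N]$ and runs in one of two modes. Let $\beta=k/N$.

- In the *full mode*, the candidate set at $x$ is $\mathcal A_x=[N]$, and $\alpha=\beta$.
- In the *baseline mode*, a policy $\pi:[S]\to[N]$ is given, $\mathcal A_x=\{\pi(x)\}$, and $\alpha=1$.

We require $L\alpha\beta\ge1$. When no arm is prescribed, the agent pulls any arm in $\mathcal A_{X_t}$.

**Algorithm 1: Random block test**

*Block$(x,z,\Delta)$.* Let $\tau_\Delta=64\ell/\Delta^2$. The block is allotted $2k\tau_\Delta$ visits to $(x,z)$.

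1. Choose the *defenders*: a uniform $k$-subset of $[N]$ in the full mode, and $\{\pi(x)\}$ in the baseline mode.
2. Independently choose a uniform $k$-subset of *challengers*. Start with the union of the two sets.
3. For $s=1,\dots,\tau_\Delta$, pull each remaining arm once. Then remove every arm whose average reward is more than $2\sqrt{\ell/s}+\Delta/2$ below the best remaining average.

*Job$(x,u)$.* The job queries $Z$ at every visit to $x$ that it receives.

1. For each $\Delta\in\mathcal D(u)$ in turn, run $\mathrm{Schedule}(J,J',2k\tau_\Delta)$ with labels $Z$ and tasks Block$(x,\cdot,\Delta)$, where
$$J=\Big\lceil\frac{16\ell^2\Delta}{u\alpha\beta}\Big\rceil,\qquad J'=\frac{16L\ell^2\Delta}{u}.$$
2. Call a candidate *refuted* if, for some $\Delta$, it is a removed defender in at least $4\ell$ finished blocks.
3. Raise a flag if all candidates in $\mathcal A_x$ are refuted.

*Main loop.* Let $h_u$ be the number of visits a job needs, which is deterministic.

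1. For each $u\in\mathcal D(\varepsilon)$ in turn, run $\mathrm{Schedule}(I,SI,h_u)$ with labels $X$ and tasks Job$(\cdot,u)$, where $I=\lceil16\ell^2u/\varepsilon\rceil$.
2. Reject if, for some $u$, at least $4\ell$ finished jobs raise a flag.

### 3.3 Optimality and Testing Procedure

Let $\Gamma(x)=\min_{i\in\mathcal A_x}G_i(x)$ and $\Gamma=\mathbb E\,\Gamma(X)$. In the full mode, $\Gamma=U$. In the baseline mode, $\Gamma$ is $U$ plus the suboptimality of $\pi$ among policies that use only $X$.

**Lemma 3.** Algorithm 1 uses $O(\ell^7SLk/\varepsilon^2)$ rounds and $O(\ell^6Lk/\varepsilon^2)$ queries. With probability at least $1-\delta/2$:

(a) it rejects if $\Gamma\ge\varepsilon$;

(b) it accepts if $\Gamma\le\beta\varepsilon/\ell^3$;

(c) it accepts if every $x$ has a candidate whose gap is at most $\varepsilon/32$ at all $z$;

(d) in the baseline mode, $\sum_t\{\mu_{\pi(X_t)}(X_t,Z_t)-\mu_{a_t}(X_t,Z_t)\}\le O(\ell^7N/\varepsilon)$.

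*Proof.* We have $h_u=\sum_\Delta(J+24\ell J'k\tau_\Delta)=O(\ell^4Lk/u^2)$. The number of queries is at most $\sum_uIh_u$, and the number of rounds is $\sum_u(I+12\ell SIh_u)$. This gives the stated costs.

We use a number of events that is polynomial in $S,L,N,1/\varepsilon$ and $\ell$, each failing with probability at most $2e^{-\ell}$. By the choice of $\ell$, they all hold with probability at least $1-\delta/2$. They include the events behind Lemma 2.

*Blocks.* By Hoeffding's inequality, every average after $s$ sweeps is within $\sqrt{\ell/s}$ of its mean. Hence a removed arm has $g_i(x,z)>\Delta/2$, and the best arm of the block is never removed. An arm surviving $s$ sweeps is within $4\sqrt{\ell/s}+\Delta/2$ of that best arm. At $s=\tau_\Delta$ this bound equals $\Delta$. Since $\Delta>\varepsilon/16$, claim (c) follows.

In the baseline mode every block contains $\pi(x)$. Summing the survivor bound over sweeps shows that a block contributes at most $O(k\ell/\Delta)$ to the sum in (d). There are at most $IJ=O(\ell^4\Delta/(\varepsilon\beta))$ blocks for each of at most $\ell^2$ pairs $(u,\Delta)$. This proves (d).

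*Jobs.* Fix a job at $(x,u)$ and a candidate $i$. Suppose $G_i(x)>u$. By Lemma 1, some $\Delta\in\mathcal D(u)$ satisfies
$$\mathbb P(g_i(x,Z)>\Delta\mid X=x)\ge u/(\Delta\ell).$$
Rare labels have probability at most $L/J'\le u/(2\Delta\ell)$. Count the blocks for which the anchor is not rare, $g_i>\Delta$ at the anchor, $i$ is a defender, and a fixed optimal arm at the anchor is a challenger. This count is binomial with mean at least $J\alpha\beta u/(2\Delta\ell)\ge8\ell$, so it is at least $4\ell$ by (1). Each such block finishes and removes $i$. Thus $i$ is refuted.

Suppose instead that $G_i(x)\le\beta u/(51\ell)$. For each $\Delta$, count the blocks in which $i$ is a defender and $g_i>\Delta/2$. By Markov's inequality, this binomial count has mean at most
$$2J\alpha G_i(x)/\Delta\le34\ell^2G_i(x)/(u\beta)\le2\ell/3 .$$
By (1), $i$ is not refuted. A finished job therefore raises a flag if $\Gamma(x)>u$, and does not if $\Gamma(x)\le\beta u/(51\ell)$.

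*Main loop.* If $\Gamma\ge\varepsilon$, Lemma 1 gives a $u$ with $\mathbb P(\Gamma(X)>u)\ge\varepsilon/(u\ell)$. Rare labels have probability at most $1/I\le\varepsilon/(2u\ell)$. The number of non-rare anchors with $\Gamma(x)>u$ has mean at least $8\ell$, and (1) gives (a).

If $\Gamma\le\beta\varepsilon/\ell^3$, then for each $u$ the number of anchors with $\Gamma(x)>\beta u/(51\ell)$ has mean at most $51\ell I\Gamma/(\beta u)\le867\le2\ell/3$. Now (1) gives (b). ∎

Let $T_0=SLN/\varepsilon^2$, the usual cost of learning an $\varepsilon$-optimal policy on $(X,Z)$. Define
$$T^*=\frac S{\varepsilon^2}\Big(L+N\sqrt L+NL\frac\eta\varepsilon\Big),$$
$$Q^*(T)=\frac1{\varepsilon^2}\Big(L+N+NL\frac\eta\varepsilon+N\sqrt L\,\min\big\{1,\sqrt{T_0/T}\big\}\Big).$$

**Theorem 1 (Upper bound).** There is an absolute constant $c$ such that a $(T,\ell^cQ^*(T))$-test exists for every $T\ge\ell^cT^*$.

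*Proof.* There are three cases.

If $\eta>\varepsilon/(2\ell^3)$, we estimate $U$ with error below $\varepsilon/4$ and reject when the estimate exceeds $3\varepsilon/4$. Section A does this with $\lesssim T_0\lesssim T^*$ rounds and $\lesssim NL/\varepsilon^2\lesssim Q^*(T)$ queries.

If $\eta\le\varepsilon/(2\ell^3)$ and $T\le\ell^8T_0$, we use the full mode with
$$k=\big\lceil N\max\{L^{-1/2},\ \ell^3\eta/\varepsilon\}\big\rceil .$$
Lemma 3 gives a valid test with $\lesssim T^*$ rounds and $\lesssim T^*/S\lesssim Q^*(T)$ queries.

In the remaining case, we first pull uniform arms for $\lfloor T/2\rfloor$ rounds without queries. By (A.1) below, this yields a policy $\pi$ that is within $\xi=O(\sqrt{SN\ell/T})$ of the best policy using only $X$. Since $T>\ell^8T_0$, we have $\xi\le\varepsilon/(2\ell^3)$. We then use the baseline mode with
$$k=\big\lceil N\max\{L^{-1},\ \ell^3(\eta+\xi)/\varepsilon\}\big\rceil .$$
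Here $U\le\Gamma\le U+\xi$, so Lemma 3 gives a valid test. It takes $O(\ell^7T_0)\le T/2$ further rounds. The query bound follows from $NL\xi/\varepsilon\lesssim N\sqrt L\sqrt{T_0/T}$. ∎

The converse needs two lemmas. The first gives a variable that is never small and has the same low moments as a variable that is usually zero.

**Lemma 4.** Let $0<4K^2\lambda_0\le\Lambda$. There are probability measures $\nu^{\rm on}$ on $[\lambda_0,\Lambda]$ and $\nu^{\rm off}$ on $[0,\Lambda]$ with the same moments up to order $K$, such that $\nu^{\rm off}(\lambda\neq0)\le2K^2\lambda_0/\Lambda$.

*Proof.* For a polynomial $p$ of degree at most $K$, the Markov brothers' inequality states that $\|p'\|_{[0,\Lambda]}\le(2K^2/\Lambda)\|p\|_{[0,\Lambda]}$ in the supremum norm. It follows that $\|p\|_{[0,\Lambda]}\le2\|p\|_{[\lambda_0,\Lambda]}$, and then that
$$|p(\lambda_0)-p(0)|\le(4K^2\lambda_0/\Lambda)\|p\|_{[\lambda_0,\Lambda]} .$$
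By the Hahn–Banach and Riesz theorems, $p(\lambda_0)-p(0)=\int p\,d\sigma$ for a signed measure $\sigma$ on $[\lambda_0,\Lambda]$ of total variation at most $4K^2\lambda_0/\Lambda$. Taking $p=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass $s\le2K^2\lambda_0/\Lambda$. Set $\nu^{\rm on}=(\delta_{\lambda_0}+\sigma_-)/(1+s)$ and $\nu^{\rm off}=(\delta_0+\sigma_+)/(1+s)$. ∎

The second lemma shows that an adaptive observer cannot tell such measures apart. Its information budget enters only after multiplication by $\Lambda$, although it may concentrate on promising arms.

**Lemma 5.** Let $\Lambda\le1/4$, and let $\nu,\nu'$ be probability measures on $[0,\Lambda]$ with the same moments up to order $K$. Draw $\lambda$ from one of them, and then finitely many i.i.d. Bernoulli$(\lambda)$ bits $B_i$. For a bounded number of steps, an observer adaptively chooses an index $i_t$ and numbers $p_t^0,p_t^1\in(0,1)$, and sees a Bernoulli$(p_t^{B_{i_t}})$ variable. Suppose that always
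$$\sum_t\mathrm{KL}(p_t^0\,\|\,p_t^1)\le\mathcal E .$$
Then the laws of the transcript under $\nu$ and $\nu'$ are within total variation distance $e^{32\Lambda\mathcal E}2^{-K}$.

*Proof.* Let $\mathbb E_0$ denote expectation when all bits are zero. Let $y_i$ be the likelihood ratio of $B_i=1$ to $B_i=0$, accumulated over the observations of index $i$. Given $\lambda$, the density of the transcript relative to the all-zero law is
$$F(\lambda)=\prod_i\{1+\lambda(y_i-1)\}=\sum_jc_j\lambda^j .$$
We bound this polynomial on a complex circle. Fix $\zeta\in\mathbb C$ with $|\zeta|=r=2\Lambda\le1/2$, and define
$$\psi(y)=y-1-\log y,\qquad\varphi(y)=1+(y-1)\operatorname{Re}\zeta+8r\,\psi(y).$$
For complex $w$ we have $|1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\,2|w|\}$. Also, $\psi(y)\ge(y-1)^2/4$ on $(0,2]$ and $\psi(y)\ge(y-1)/4$ on $[2,\infty)$. Checking the two ranges gives
$$\varphi(y)\ge|1+\zeta(y-1)|,\qquad\varphi(y)\ge1/2,\qquad\varphi(1)=1 .$$

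Consider a step with divergence $\kappa_t=\mathrm{KL}(p^0_t\|p^1_t)$, which changes $y=y_{i_t}$ to $y'$. Under $\mathbb E_0$, the conditional mean of $y'$ is $y$, and that of $\log y'$ is $\log y-\kappa_t$. The conditional mean of $\varphi(y')$ is therefore
$$\varphi(y)+8r\kappa_t\le e^{16r\kappa_t}\varphi(y).$$
Hence $\exp(-16r\sum_{s\le t}\kappa_s)\prod_i\varphi(y_i)$ is a supermartingale starting at 1, and $\mathbb E_0|F(\zeta)|\le e^{32\Lambda\mathcal E}$.

Cauchy's formula now gives $\mathbb E_0|c_j|\le e^{32\Lambda\mathcal E}(2\Lambda)^{-j}$. The $j$-th moments of $\nu$ and $\nu'$ agree for $j\le K$, and differ by at most $\Lambda^j$ otherwise. Thus
$$\mathbb E_0\Big|\int F\,d\nu-\int F\,d\nu'\Big|\le e^{32\Lambda\mathcal E}\sum_{j>K}2^{-j}.\qquad∎$$

**Theorem 2 (Lower bound).** Let $\varepsilon\le\ell^{-3}$. Every $(T,Q)$-test satisfies
$$T\gtrsim T^*\qquad\text{and}\qquad Q\gtrsim Q^*(T).$$
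If the test pulls an independent uniform arm in each queried round, then $T\gtrsim SLN/\varepsilon^2$ and $Q\gtrsim LN/\varepsilon^2$, even for $\eta=0$. These conclusions only require validity for laws with independent $X$ and $Z$ and Bernoulli rewards whose means are within $3200\ell^2\varepsilon$ of $1/2$.

The proof is in Section B. In its main construction, the alternative has a few good arms at nearly every value of $Z$. The null concentrates the good arms at a few values of $Z$, and hides an arm that is good at all of them. Lemma 5 is used once to conceal the concentration and once to conceal the hidden arm.

Together the theorems describe the feasible region. A tolerance up to $\varepsilon/\min(N,\sqrt L)$ does not change $T^*$, and beyond it the cost grows linearly to that of estimation. Running longer saves no queries until $T$ reaches $T_0$. For $\eta=0$, the number of queries then falls like $T^{-1/2}$ to the floor $(L+N)/\varepsilon^2$.

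The result also applies to continuous variables.

**Corollary 1.** Let $X\in[0,1]^{d_1}$ and $Z\in[0,1]^{d_2}$. Suppose each $\mu_i$ is $\gamma$-Hölder with constant 1 in the supremum norm, where $0<\gamma\le1$. Suppose the support of $Z$ given $X=x$ does not depend on $x$. Define $\ell$ using $S=m^{d_1}$ and $L=m^{d_2}$, where $m=\lceil(128/\varepsilon)^{1/\gamma}\rceil$, and let $\varepsilon\le\ell^{-3}$. Up to a power of $\ell$ depending on $d_1,d_2,\gamma$, the optimal number of rounds for testing $U=0$ against $U\ge\varepsilon$ is
$$\varepsilon^{-2-d_1/\gamma}\big(\varepsilon^{-d_2/\gamma}+N\varepsilon^{-d_2/(2\gamma)}\big).$$

*Proof.* Cut each axis into $m$ bins. Binning changes each mean by at most $\varepsilon/128$, so under the alternative the binned utility is at least $\varepsilon/2$. Under the null, by continuity, each $X$-bin of positive probability contains a point at which one arm is optimal on the whole support of $Z$. The binned gaps of this arm are at most $\varepsilon/64$. Apply Lemma 3(a) and (c) in the full mode, with $\varepsilon/2$ in place of $\varepsilon$ and $k=\lceil N/\sqrt L\rceil$.

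For the lower bound, place the contexts of Theorem 2 on a grid of spacing $(6400\ell^2\varepsilon)^{1/\gamma}$. The means are Hölder with constant 1 on the grid, and extend to the cube with the same constant. ∎

### 3.4 Regret Bound

We now ask how often a running algorithm must read a variable that is in fact useless. The regret is $\mathbb E\sum_{t\le T}g_{a_t}(X_t,Z_t)$. When $Z$ is always observed and $T\ge SLN$, its minimax order is $R_0=\sqrt{SLNT}$. In this subsection $\ell$ is defined with $\varepsilon=\delta=T^{-2}$. Let
$$Q^\dagger(R)=\frac{T^2}{R^2}\Big(L+N+N\sqrt L\,\frac{R_0}R\Big).$$

**Theorem 3 (Regret and queries).** Let $R_0\le R\le T$.

(a) Some algorithm has regret $\lesssim R$ under every law. When $U=0$, it makes $O(Q^\dagger(R))$ queries in expectation and has regret $\lesssim\sqrt{SNT}$.

(b) Let $R\le T/\ell^4$. Any algorithm with regret at most $R$ under every law makes $\gtrsim Q^\dagger(R)$ queries in expectation under some law with $U=0$.

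The proof is in Section C. At $R=R_0$, the optimal fraction of queried rounds is $S^{-1}(N^{-1}+L^{-1/2})$. The two regret bounds in (a) rely on recurring contexts. For general policy classes such simultaneous bounds are impossible (Marinov and Zimmert, 2021).

## 4 Conclusion

We determined, up to logarithms, the rounds and queries needed to decide whether a context variable improves decisions, without an actor or critic model. With many arms, the question can be settled well before the size of the gain can be estimated. The design that achieves this compares a small random set of arms repeatedly within each sampled context.

Our results are theoretical. We have not optimized the logarithmic factors, and a practical version would need smaller constants. The lower bounds do not cover $\varepsilon>\ell^{-3}$. Contexts that are affected by past actions remain to be studied.

# Supplementary Material

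Section A gives the estimator used in Theorem 1. Sections B and C prove Theorems 2 and 3.

## A Estimation of the Utility

Consider a context with $M$ values and $h\ge MN\ell$ rounds with uniform arms. The inverse probability weighted estimate of a policy's value averages terms in $[0,N]$ with variance at most $N$. Apply Bernstein's inequality and a union bound over the $N^M$ policies. With probability at least $1-e^{-\ell}$, all values are estimated within
$$O\big(\sqrt{MN\ell/h}\big).\tag{A.1}$$
Hence, for $u\le1$, $O(NL\ell/u^2)$ queried visits to $x$ give an estimate $\hat U_u(x)\in[0,1]$ that is within $u$ of $U(x)$ with probability at least $1-e^{-\ell}$. Put $\hat U_2=0$.

Let $u$ range over $1,1/2,\dots,u_0$, where $\varepsilon/32<u_0\le\varepsilon/16$. A task of level $u$ anchored at $x$ computes $\hat U_u(x)-\hat U_{2u}(x)$ and clips it to $[-3u,3u]$. It needs $h=O(NL\ell/u^2)$ visits. Run $\mathrm{Schedule}(I_u,SI_u,h)$ with $I_u=\lceil\ell^4u^2/\varepsilon^2\rceil$, and let unfinished tasks output zero. The estimator is the sum over levels of the average output.

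Before clipping, the means of the completed outputs telescope to $\mathbb E\hat U_{u_0}(X)$, which is within $u_0+e^{-\ell}$ of $U$. With probability at least $1-\delta$, each level adds only the following errors.

- Clipping changes the mean by at most $2e^{-\ell}$.
- By Hoeffding's inequality, the sampling error is at most $6u\sqrt{\ell/I_u}\le6\varepsilon\ell^{-3/2}$.
- By (1), fewer than $6\ell$ anchors are rare. By Lemma 2, unfinished tasks then change the average by at most $18\ell u/I_u\le576\varepsilon\ell^{-3}$.

There are at most $\ell$ levels, so the total error is below $\varepsilon/4$. The procedure uses $O(\ell^6NL/\varepsilon^2)$ queries and $O(\ell^7SNL/\varepsilon^2)$ rounds.

## B Proof of Theorem 2

Fix a $(T,Q)$-test and put
$$K=\ell,\qquad n=\varepsilon^2T/S,\qquad q=\varepsilon^2Q,\qquad v=\min(n,q),\qquad L'=\lfloor L/2\rfloor .$$
In all constructions, $X$ is uniform on $[S]$, and $Z=(j,\pm)$ is independent of $X$ and uniform on $[L']\times\{+,-\}$. We call $(x,j)$ a *row*. Rewards are Bernoulli with means in $[1/4,3/4]$. In a round without a query, the observed reward is Bernoulli with its mean averaged over $Z$.

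### B.1 Common Steps

**Caps.** Let
$$\bar n=6(T/S+K),\qquad m=6\{\min(Q,\bar n)/L'+K\}.$$
Stop the experiment just before some $x$ occurs more than $\bar n$ times, or some row is returned by more than $m$ queries. A query is decided before $Z_t$ is seen, so the successive answers at each $x$ are i.i.d. uniform. By (1), stopping has probability at most $2SL\,2^{-6K}\le1/100$. Since $\varepsilon\le\ell^{-3}$,
$$\varepsilon^2m=O(v/L+\ell^{-5}).\tag{B.1}$$

**Separation.** Suppose one prior gives $U\le\eta$ and another gives $U\ge\varepsilon$, each with probability at least $0.9$. The test rejects with probability at most $0.2$ under the first and at least $0.8$ under the second. The capped transcripts must therefore be at total variation distance at least $1/2$.

**Swapping.** Our priors contain at most $SLN$ independent groups of hidden bits, each as in Lemma 5. The *energy* of a group is the sum of $(p_t^0-p_t^1)^2$ over the rewards that depend on its bits. For means in $[1/4,3/4]$, we have $\mathrm{KL}(p^0\|p^1)\le6(p^0-p^1)^2$.

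Suppose each group has energy at most $1/\Lambda$. Exchange $\nu^{\rm on}$ and $\nu^{\rm off}$ one group at a time, letting the observer of Lemma 5 simulate everything else. In total, the law of the capped transcript moves by at most
$$SLN\,e^{192}\,2^{-K}\le1/100 .\tag{B.2}$$

### B.2 The Term $N$

Under the null, let all means be $1/2$. Some arm is pulled in at most $Q/N$ queried rounds in expectation. Change its mean to $1/2\pm2\varepsilon$ at $(j,\pm)$, which gives $U=\varepsilon$. Unqueried rewards keep their law. The divergence between the transcripts is therefore at most $24q/N$, and Pinsker's inequality gives
$$q\gtrsim N.\tag{B.3}$$

### B.3 The Term $L$ and Uniform Randomization

Apply Lemma 4 with $\Lambda=1/4$ and $\lambda_0=1/(800K^2)$, so that $\nu^{\rm off}(\lambda\ne0)\le1/100$. Let $\Delta=4\varepsilon/\lambda_0=3200K^2\varepsilon\le1/4$. Draw the $\lambda_{xj}$ independently, either all from $\nu^{\rm on}$ or all from $\nu^{\rm off}$. Set
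$$\mu_1(x,j,+)=\tfrac12-\Delta\lambda_0,\qquad\mu_1(x,j,-)=\tfrac12+\Delta,$$
$$\mu_i(x,j,\pm)=\tfrac12\mp\Delta\lambda_{xj}\qquad(i\ge2).$$

Under $\nu^{\rm on}$, arm 1 is always optimal, so $U=0$. Under $\nu^{\rm off}$, arm 1 is still the best arm given $X$ alone, but it loses $\Delta\lambda_0$ at $(x,j,+)$ whenever $\lambda_{xj}=0$. By Markov's inequality, with probability at least $0.98$ this holds in at least half the rows. Then $U\ge\Delta\lambda_0/4=\varepsilon$.

A queried pull of an arm $i\ge2$ can be generated from a fresh Bernoulli$(\lambda_{xj})$ bit $B$, with reward mean $1/2\mp\Delta B$. Unqueried rewards do not depend on any $\lambda_{xj}$. Each row is thus a group of energy at most $m\Delta^2$. If $m\Delta^2\le4$, then (B.2) contradicts separation. So $m\Delta^2>4$, and (B.1) gives
$$v\gtrsim L.\tag{B.4}$$

For uniform randomization, give each arm $i\ge2$ its own independent parameter $\lambda_{xji}$. The pairs (row, arm) in queried rounds at $x$ are then i.i.d. uniform. We may cap each pair at $6\{\min(Q,\bar n)/(L'N)+K\}$ pulls. The same argument gives $v\gtrsim LN$, as claimed.

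### B.4 The Tolerance Term

From now on, let $\Delta=4\varepsilon$ and $b=\max(4,m\Delta^2)$. By (B.1) and (B.4), $b\lesssim v/L$. If $b>N/(800K^3)$, then $v\gtrsim NL$ and the theorem follows. So assume $b\le N/(800K^3)$.

Apply Lemma 4 with $\lambda_0=5/N$ and $\Lambda=1/b$ to obtain a new pair $\nu^{\rm on},\nu^{\rm off}$. Each row receives an independent parameter $\lambda_{xj}$ and i.i.d. Bernoulli$(\lambda_{xj})$ bits $B_{xji}$, $i\in[N]$. Set
$$\mu_i(x,j,\pm)=\tfrac12\pm\Delta B_{xji}.\tag{B.5}$$
Every arm has mean $1/2$ given $X$ alone. Hence $U(x)$ equals $\Delta/2$ times the fraction of rows at $x$ whose bits are not all equal. Each row has energy at most $m\Delta^2\le1/\Lambda$, so (B.2) applies.

Under $\nu^{\rm on}$, the bits of a row are all equal with probability at most $e^{-5}+4^{-N}\le1/100$. Thus $U\ge\Delta/4=\varepsilon$ with probability at least $0.98$.

Call a row *active* if $\lambda_{xj}\ne0$. Under $\nu^{\rm off}$, a row is active with probability at most
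$$\rho=10K^2b/N,$$
so $\mathbb EU\le2\varepsilon\rho$. If $\rho\le\eta/(100\varepsilon)$, then $U\le\eta$ with probability at least $0.98$, which contradicts separation. Therefore
$$v\gtrsim NL\eta/\varepsilon.\tag{B.6}$$

### B.5 The Term $N\sqrt L$

We now make the null exact by hiding dominant arms. Apply Lemma 4 again, with lower endpoint $K/N$ and upper endpoint $\Theta=200K^3/N\le1/4$. Call the resulting measures $\omega^{\rm on}$ and $\omega^{\rm off}$. Then $\omega^{\rm off}(\theta\ne0)\le1/100$.

Each $x$ receives an independent parameter $\theta_x$ and i.i.d. Bernoulli$(\theta_x)$ bits $D_{xi}$. An arm with $D_{xi}=0$ has the means (B.5). An arm with $D_{xi}=1$ has
$$\mu_i(x,j,+)=\tfrac12+\Delta\,\mathbf 1\{\lambda_{xj}\ne0\},\qquad\mu_i(x,j,-)=\tfrac12 .$$
Such an arm is optimal at $x$ for every value of $Z$. Consider three priors.

| Prior | Law of $\theta_x$ | Law of $\lambda_{xj}$ |
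|---|---|---|
| $\mathsf P_0$ | $\omega^{\rm on}$ | $\nu^{\rm off}$ |
| $\mathsf P_1$ | $\omega^{\rm off}$ | $\nu^{\rm off}$ |
| $\mathsf P_2$ | $\omega^{\rm off}$ | $\nu^{\rm on}$ if $\theta_x=0$, and $\nu^{\rm off}$ otherwise |

Under $\mathsf P_0$, with probability at least $1-Se^{-K}$ every $x$ has an arm with $D_{xi}=1$, and then $U=0$.

Under $\mathsf P_2$, a row has $\theta_x=0$ and bits that are not all equal with probability at least $0.98$. With probability at least $0.96$, at least half the rows are of this kind. Since $U(x)\ge0$ for all $x$, we then have $U\ge\varepsilon$.

*Comparing $\mathsf P_1$ and $\mathsf P_2$.* Condition on all $\theta_x$ and $D_{xi}$. The priors differ only at contexts with $\theta_x=0$, where all arms follow (B.5). As in Section B.4, the distance between transcripts is at most $1/100$.

*Comparing $\mathsf P_0$ and $\mathsf P_1$.* Condition on all $\lambda_{xj}$ and $B_{xji}$. They have the same law under both priors and are independent of the $\theta_x$ and $D_{xi}$. By (1), with probability at least $0.99$, each $x$ has at most
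$$A=6(\rho L'+K)\lesssim v/N+1$$
active rows. On this event, a bit $D_{xi}$ affects the rewards of arm $i$ at $x$ as follows.

- It has no effect on a queried pull in an inactive row.
- It changes the mean of a queried pull in an active row by at most $\Delta$. There are at most $mA$ such pulls at $x$.
- It changes the mean of an unqueried pull by at most $\Delta A/(2L')$. There are at most $\bar n$ such pulls at $x$.

The group $(D_{xi})_{i\in[N]}$ thus has energy at most $bA+\bar n\Delta^2A^2/(4L'^2)$. If this were at most $1/\Theta$, the transcripts under $\mathsf P_0$ and $\mathsf P_2$ would be within distance $3/100$, contradicting separation. So it exceeds $1/\Theta$. By (B.4) we have $\bar n\Delta^2\lesssim n$, and therefore
$$\frac vL\Big(\frac vN+1\Big)+\frac n{L^2}\Big(\frac vN+1\Big)^2\gtrsim N.\tag{B.7}$$

We claim that
$$n\gtrsim N\sqrt L\qquad\text{and}\qquad q\gtrsim N\sqrt L\,\min\{1,\sqrt{LN/n}\}.\tag{B.8}$$
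If $v\ge N$, then (B.7) gives $v^2\gtrsim N^2L/\{1+n/(LN)\}$, which implies the second bound. The first follows from $n\ge v$ when $n\le LN$, and is immediate otherwise.

If $v<N$, then (B.7) gives $v\gtrsim NL$ or $n\gtrsim NL^2$. In the former case (B.8) is immediate. In the latter, the first bound holds, and (B.3) gives $N\sqrt L\sqrt{LN/n}\lesssim N\lesssim q$.

Since $LN/n=T_0/T$, the bounds (B.3), (B.4), (B.6) and (B.8) prove the theorem. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

We first record a standard learner for a context with $M$ values. In each context, run the elimination rule of Block on all $N$ arms, with $\Delta=0$ and no limit on the number of sweeps. On the Hoeffding events, arms surviving $s$ visits are $O(\sqrt{N\ell/s})$-optimal in that context. The regret in $n$ rounds, relative to the best policy on this context, is therefore $O(\sqrt{MNn\ell})$.

By (1), after $n$ rounds the survivors in a context of probability $p$ are $O(\sqrt{N\ell/(np)})$-optimal. This bound is trivial when $np<8\ell$. By the Cauchy–Schwarz inequality, any policy formed from survivors is $O(\sqrt{MN\ell/n})$-optimal.

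The algorithm runs in epochs $n=1,2,4,\dots$. Put
$$\varepsilon_n=\frac{\ell^4R}{\sqrt{nT}},\qquad k=\Big\lceil N\max\Big\{\frac1L,\frac{R_0}{R\sqrt L}\Big\}\Big\rceil .$$
Epoch $n$ has three steps.

1. Run the learner on $X$ alone for $n$ rounds. This gives a policy $\pi$ with suboptimality at most $\xi_n=O(\sqrt{SN\ell/n})$ among policies using only $X$.
2. If $\varepsilon_n\le1$, run Algorithm 1 in the baseline mode with $\pi$, $k$ and $\varepsilon_n$. This takes $O(\ell^7SLN/\varepsilon_n^2)\le n$ rounds.
3. If the test rejects, query $Z$ in all remaining rounds and run the learner on $(X,Z)$.

All the guarantees used hold together with probability at least $1-1/T$. Their failure adds at most 1 to the expected regret and to the expected number of queries.

By Lemma 3(d), the regret of the first two steps is at most $2nU$ plus a term $\lesssim\sqrt{SNn}+N/\varepsilon_n\lesssim\sqrt{SNn}$. By Lemma 3(a), epoch $n$ is reached only if $U\le\sqrt2\,\varepsilon_n$. Summing over epochs, and adding $O(R_0\sqrt\ell)$ for step 3, gives regret $\lesssim R$.

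If $U=0$, then $\Gamma\le\xi_n\le(k/N)\varepsilon_n/\ell^3$ in every epoch. By Lemma 3(b) the test never rejects. The regret is then $\lesssim\sqrt{SNT}$, and the number of queries is
$$\sum_nO(\ell^6Lk/\varepsilon_n^2)=O(LkT^2/R^2)=O(Q^\dagger(R)).$$

### C.2 Lower Bound

Let $Q_0$ be the supremum of the expected number of queries over laws with $U=0$. Since $Q^\dagger(R)\le3T$, we may assume $Q_0\le T/\ell^4$. Put $\varepsilon=1000R/T\le\ell^{-3}$ and $\eta=0$.

Run the algorithm, and stop and reject if it attempts more than $10Q_0$ queries. By Markov's inequality, the type I error is at most $1/10$.

Now take a law of the kind specified in Theorem 2 with $U\ge\varepsilon$. It satisfies $U(x)\le6400\ell^2\varepsilon$ for all $x$. Let $E$ be the event that the algorithm makes at most $10Q_0$ queries. An unqueried round has conditional expected regret at least $U(X_t)$, so
$$R\ge\mathbb E\Big[\mathbf 1_E\sum_{t\le T}U(X_t)\Big]-10Q_0\cdot6400\ell^2\varepsilon\ge\mathbb P(E)\,TU-\sqrt{TU}-\frac{TU}{100}.$$
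Here we used that $\sum_tU(X_t)$ has mean $TU$ and variance at most $TU$. Since $TU\ge1000R\ge1000$, this forces $\mathbb P(E)\le1/10$.

The procedure is therefore a $(T,10Q_0)$-test, with $\delta=1/10$, on the laws used in Theorem 2. Hence $Q_0\gtrsim Q^*(T)$. Finally, $\sqrt{T_0/T}=R_0/(1000R)$, so $Q^*(T)$ is within a constant factor of $Q^\dagger(R)$. ∎
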